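# Sharp thresholds for solving absolute value equations by linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the absolute value equation $Ax-b=|x|$ of order $n$ can be solved by minimizing, over $\{x: Ax-b\ge|x|\}$, a linear objective that does not depend on $b$. Zamani and Hladík showed that $\rho(|A^{-1}|)<\frac12$ suffices. We prove that for $n\ge3$ the best possible bound is the positive root of $r+\dots+r^{n-1}=1$, and we find all extremal matrices. We also obtain asymptotically matching bounds just above $\frac12$. In particular, for matrices with $\rho(|A^{-1}|)\le\frac12+2^{-m}$ and $m/\sqrt n\to t\in(0,\infty)$, the best worst-case success probability of one random objective tends to $\exp(-1/t^2)$.

**Keywords** Absolute value equation · Linear programming · Spectral radius · Lower bounds

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation reads
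$$Ax-b=|x|. \tag{AVE}$$
Throughout, $A$ is nonsingular and $\rho(|A^{-1}|)<1$. Then (AVE) has a unique solution $x^\star$ [6, Theorem 4], which is a vertex of the feasible set of
$$\min\ c^Tx\quad\text{s.t.}\quad (A-I)x\ge b,\quad (A+I)x\ge b. \tag{1}$$
We say that $c$ *solves* $b$ if $x^\star$ is the unique optimal solution of (1). Without uniqueness, $c=0$ would qualify.

Zamani and Hladík [12, Proposition 6] proved that one objective, built from a Perron vector, solves every $b$ when $\rho(|A^{-1}|)<\frac12$. We ask how far this bound can be raised by a better objective, by a list of objectives, or by a random objective.

Let $N(A)$ be the least size of a list of objectives such that every $b$ is solved by one of them. Let $\pi(A)$ be the largest number such that some random objective, whose law depends only on $A$, solves each $b$ with probability at least $\pi(A)$. Denote by $N_n(r)$ and $\pi_n(r)$ the worst values over matrices of order $n$ with $\rho(|A^{-1}|)\le r$.

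Our first result is that, for $n\ge3$,
$$N_n(r)=1\iff r+r^2+\dots+r^{n-1}<1.$$
Thus $\frac12$ can be improved in each dimension, but it is the best constant valid in all dimensions. Our main result is that, for integers $m\ge3$ and uniformly in $n$,
$$\frac1m\Big\lfloor\frac nm\Big\rfloor\le-\ln\pi_n\big(\tfrac12+2^{-m}\big)\le\Big(1+O\Big(\frac{\ln m}{\sqrt m}\Big)\Big)\frac n{m^2}.$$
Consequently, polynomially many objectives suffice for this class exactly when $m=\Omega(\sqrt{n/\ln n})$. These bounds concern the formulation (1), not computational hardness. Our examples have $\sigma_{\min}(A)>1$ and can be solved by convex quadratic programming [8].

The solution of complementarity problems by one linear program goes back to [3,7]; see [9,10] for the related hidden Minkowski matrices and $n$-step vectors. The constant $\frac12$ also appears in convergence conditions for other solvers [2,11], and [2, Theorem 4.10] assumes positivity of the same multipliers that we study.

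Two ingredients have close precedents. Griewank et al. [4] used a scaled cyclic shift, with spectral radius just above $\frac12$, to make the generalized Newton method cycle. The same matrix is our building block. Hladík [5] divided a resolvent by its diagonal in a sufficient condition for an absolute value equation to have $2^n$ solutions; see also [6, Proposition 8]. Our identity (3) refines that condition. To our knowledge, neither the exact threshold nor the asymptotics above were known.

Section 2 expresses the multipliers of (1) through a random walk. Section 3 determines the threshold for one objective. Section 4 constructs a random objective, and Sect. 5 shows that it is asymptotically optimal.

**Notation** We write $e$ for the all-ones vector, $\rho(\cdot)$ for the spectral radius, and $D_s=\operatorname{diag}(s)$. Absolute values and inequalities are entrywise. A sign vector is an element of $\{\pm1\}^n$. We put $C=A^{-T}$ and write objectives as $c=A^Tw$.

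## 2 Multipliers and random walks

For a sign vector $s$, let
$$v^s(w)=(I-CD_s)^{-1}w,$$
so that $A^Tw=(A-D_s)^Tv^s(w)$. We say that $w$ *covers* $s$ if $v^s(w)>0$. The first lemma is complementary slackness, as used in [12], together with a standard sampling argument.

**Lemma 1** *If $w$ covers $s$, then $A^Tw$ solves every $b$ with $D_sx^\star\ge0$. If $A^Tw$ solves $b=As-e$, then $w$ covers $s$. Moreover,*
$$N(A)\le2^n,\qquad 1/\pi(A)\le N(A)\le 2n/\pi(A). \tag{2}$$

*Proof* Let $D_sx^\star\ge0$. Then
$$w^TA(x-x^\star)=v^s(w)^T\big((A-D_s)x-b\big).$$
The last vector is nonnegative for feasible $x$ and vanishes only at $x^\star$. This gives the first claim. For $b=As-e$ we have $x^\star=s$, and near $s$ the feasible set is the simplicial cone $(A-D_s)x\ge b$. This gives the second.

Since $(I-CD_s)e$ covers $s$, we have $N(A)\le2^n$. A uniform choice from a shortest list shows that $\pi(A)\ge1/N(A)$. Finally, draw $\lceil n/\pi(A)\rceil$ independent copies of an optimal random objective. Some sign vector remains uncovered with probability at most $2^n\exp(-n)<1$. □

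Let $B\ge|C|$ be irreducible with $r=\rho(B)<1$, and let $u>0$ satisfy $Bu=ru$. Replacing $C,B,w$ by $D_u^{-1}CD_u$, $D_u^{-1}BD_u$, $D_u^{-1}w$ preserves covering. After this scaling,
$$|C|\le B=rQ,\qquad Q\text{ irreducible and row stochastic}.$$

Fix $s$. Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $Q$, and write $\mathbb P_i,\mathbb E_i$ when $X_0=i$. If step $k$ goes from $j$ to $l$, draw a sign $\varepsilon_k\in\{\pm1\}$ with mean $C_{jl}s_l/(rQ_{jl})$, independently given the chain. Put $\sigma_0=1$ and $\sigma_k=\varepsilon_1\cdots\varepsilon_k$. A step $k\ge1$ is *fresh* if $X_k\notin\{X_0,\dots,X_{k-1}\}$, and *repeated* otherwise.

Let $T_j=\min\{k\ge1:X_k=j\}$ and $G=(I-rQ)^{-1}$. Define $H_{ii}=0$ and $H_{ij}=\mathbb E_i\,r^{T_j}$ for $j\ne i$. Finally, let
$$F_i(w)=\mathbb E_i\sum_{0\le k<T_i}r^k\sigma_kw_{X_k}.$$
The linear form $F_i$ depends on $s$, whereas $G$ and $H$ do not.

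**Lemma 2** *The numbers $v_i^s(w)$ and $F_i(w)$ have the same sign. If $w_j=z_j/G_{jj}$ for all $j$, then*
$$F_i(w)=\frac{z_i-(Hz)_i}{G_{ii}}+\mathbb E_i\sum_{1\le k<T_i}r^k(1+\sigma_k)w_{X_k}. \tag{3}$$
*In addition,*
$$(He)_i=\mathbb E_i\sum_{k\ \mathrm{fresh}}r^k. \tag{4}$$

*Proof* The Neumann series gives $v_i^s(w)=\mathbb E_i\sum_{k\ge0}r^k\sigma_kw_{X_k}$. Splitting at $T_i$, we obtain
$$v_i^s(w)=F_i(w)+\mathbb E_i[r^{T_i}\sigma_{T_i}]\,v_i^s(w).$$
The last expectation has modulus at most $r<1$, so the signs agree.

The strong Markov property also gives $G_{ii}=(1-\mathbb E_ir^{T_i})^{-1}$ and $G_{ij}=H_{ij}G_{jj}$ for $j\neq i$. Hence $(Gw)_i=z_i+(Hz)_i$. The same splitting without signs yields
$$\mathbb E_i\sum_{0\le k<T_i}r^kw_{X_k}=\frac{(Gw)_i}{G_{ii}}=w_i+\frac{(Hz)_i}{G_{ii}}.$$
Writing $\sigma_k=-1+(1+\sigma_k)$ for $k\ge1$ now proves (3). Identity (4) holds because the times $T_j$, $j\ne i$, are exactly the fresh steps. □

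In particular, if $z>0$ and $Hz<z$, then $w$ covers every sign vector. This consequence is the condition of [5], applied to the equation $|y|=Cy+w$ with majorant $B$.

## 3 A single linear program

For $n\ge2$, let $r_n$ be the positive root of $r+\dots+r^{n-1}=1$, and put $r_1=1$. Thus $r_2=1$, $r_3\approx0.618$ and $r_4\approx0.544$. For $0<r<1$, the inequality $r\ge r_n$ is equivalent to $2r-1\ge r^n$. Since $(1+2^{1-n})^n<2$ for $n\ge3$, it follows that
$$\tfrac12+2^{-n-1}<r_n<\tfrac12+2^{-n}\qquad(n\ge3). \tag{5}$$

**Proposition 1** *Let $\rho(|A^{-1}|)<r_n$. Take a positive matrix $B\ge|A^{-T}|$ with $\rho(B)<r_n$ and right Perron vector $u$, and put*
$$w_j=u_j\big/\big((I-B)^{-1}\big)_{jj}.$$
*Then $A^Tw$ solves every $b$.*

*Proof* Such a $B$ exists by continuity of the spectral radius. After scaling, $w$ corresponds to $z=e$ in Lemma 2. A walk has at most $n-1$ fresh steps, so (4) gives $(He)_i\le r+\dots+r^{n-1}<1$. By (3), $w$ covers every sign vector. □

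The uncorrected Perron vector used in [12] can fail at any spectral radius above $\frac12$, already for $n=2$.

**Example 1** Let $\frac12<r<1$, $0<\gamma<r$ and
$$C=\begin{pmatrix}\gamma&\gamma-r\\ \gamma&r-\gamma\end{pmatrix}.$$
The matrix $|C|$ has spectral radius $r$ and Perron vector $e$. For $s=e$, we have $v_1^s(e)\to1-r/(1-r)<0$ as $\gamma\to0$.

Next we show that no objective goes beyond $r_n$. Let $Z$ be the cyclic shift of order $m$, so that $(Zx)_i=x_{i+1}$ with indices modulo $m$.

**Proposition 2** *Let $m\ge3$, $r_m\le r<1$ and $A=r^{-1}Z$. No vector covers all $m$ sign vectors with exactly one negative entry.*

*Proof* Here $C=rZ$, and we take $Q=Z$. If the negative entry is $s_{i+1}$, then
$$F_i(w)=w_i-\sum_{k=1}^{m-1}r^kw_{i+k},\qquad F_{i+1}(w)=\sum_{k=0}^{m-1}r^kw_{i+1+k}.$$
Suppose that both expressions are positive for every $i$. Summing the second over $i$ gives $e^Tw>0$. Summing the first gives $(1-r-\dots-r^{m-1})\,e^Tw>0$. This contradicts $r\ge r_m$. □

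Call a matrix of order $n$ *cyclic* if its nonzero pattern is that of the permutation matrix of an $n$-cycle.

**Theorem 1** *Let $n\ge3$ and $\rho(|A^{-1}|)\le r_n$. Then $N(A)>1$ if and only if $\rho(|A^{-1}|)=r_n$ and $A$ is cyclic. In particular, $N_n(r)=1$ if and only if $r<r_n$.*

*Proof* By Proposition 1, we may assume $\rho(|C|)=r_n$. Note that $A$ is cyclic exactly when $C$ is. In that case, scaling and renumbering give $C=r_nZD_q$ for a sign vector $q$. The factor $D_q$ only permutes the sign vectors, so Proposition 2 gives $N(A)>1$.

Suppose that $C$ is reducible. After renumbering, it is block upper triangular with two diagonal blocks. Since $r_n<r_k$ for $k<n$, Proposition 1 provides vectors $w^1,w^2$ covering all sign vectors of the respective blocks. Then $(w^1,\gamma w^2)$ covers all sign vectors for small $\gamma>0$.

Finally, suppose that $C$ is irreducible and not cyclic, and take $B=|C|$. Its digraph has a cycle of length less than $n$, possibly a loop. By (4), $He\le e$, with strict inequality at the vertices of this cycle. All off-diagonal entries of $H$ are positive, so $\rho(H)<1$. Therefore $z=(I-H)^{-1}e$ satisfies $z>0$ and $Hz<z$, and $N(A)=1$. □

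## 4 A random objective

In this section, $m$ is a large integer, $n$ is arbitrary, and $\rho(|C|)\le\frac12+2^{-m}$. Choose $B=|C|+\gamma ee^T$, $\gamma>0$, with spectral radius $r=\frac12+2^{1-m}\le\frac34$, and scale as in Sect. 2. Then
$$\delta:=\sum_{k\ge1}r^k-1\in(0,2^{4-m}].$$
Set
$$a=\sqrt m,\qquad L=m-\lceil6\sqrt m\log_2m\rceil,\qquad \eta=2^{-L-6}L^{-2},\qquad\beta=1-L^{-2}.$$
There is an absolute constant $m_0$ such that, for $m\ge m_0$, we have $L\ge2$ and
$$8\delta(1+L^5)^a<\eta. \tag{6}$$
Indeed, the left side is at most $2^{7-m}m^{5\sqrt m}$, and the right side is at least $2^{-m-6}m^{6\sqrt m-2}$. We assume $m\ge m_0$. This constant is large, and we do not optimize it.

We perturb the vector of Proposition 1 using competing exponential variables, a familiar device in randomized rounding [1].

**Algorithm 1**

1. Set $w^0_j=1/G_{jj}$ and $p^T=L^{-4}e^T(I-\beta Q)^{-1}$.
2. Draw independent exponential variables $\xi_j$ with rates $p_j$, and set $y_j=\eta(1+\xi_j)^{-a}$.
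3. Return $w=w^0+g$, where $g=-(I-\frac12Q)\sum_{k=0}^{L-1}(L-k)Q^ky$.

For the analysis, fix a sign vector $s$. The symbols $\mathbb P_i,\mathbb E_i$ refer to the walk with $\xi$ held fixed, and $\mathbb P_\xi,\mathbb E_\xi$ refer to Step 2. Let
$$\tau=\min\{k\ge1:\ k\text{ is repeated or }\sigma_k=1\},\qquad d_i=\mathbb E_i\,r^\tau.$$
Note that $\tau\le T_i$ when $X_0=i$. Before time $\tau$, the walk behaves like the one producing the negative terms in Proposition 2.

**Lemma 3** *For every outcome of Algorithm 1 and every $i$,*
$$F_i(w)\ge\frac{d_i}8-2\delta+\mathbb E_i\sum_{k=1}^Ly_{X_k}-Ly_i. \tag{7}$$

*Proof* By (3) and (4),
$$F_i(w^0)=-\delta w_i^0+w_i^0\,\mathbb E_i\sum_{k\ \mathrm{repeated}}r^k+\mathbb E_i\sum_{1\le k<T_i}r^k(1+\sigma_k)w^0_{X_k}.$$
All terms in the two sums are nonnegative, and $\frac14\le1-r\le w_j^0\le1$. Step $\tau$ contributes at least $r^\tau/4$: through the first sum if it is repeated, and through the second otherwise. Hence
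$$F_i(w^0)\ge d_i/4-\delta. \tag{8}$$

For $k\ge1$, the coefficient $\sigma_k\mathbf 1_{\{k<T_i\}}$ equals $-1$ when $k<\tau$, and it always differs from $-1$ by at most $2$. Moreover, $2\,\mathbb E_i\sum_{k\ge\tau}r^k\le8d_i$ and $\sum_{k\ge1}(r^k-2^{-k})=\delta$. Therefore
$$F_i(g)\ge\Big(g-\sum_{k\ge1}2^{-k}Q^kg\Big)_i-(8d_i+\delta)\|g\|_\infty. \tag{9}$$
Since $0\le y\le\eta e$, we have $\|g\|_\infty\le2L^2\eta\le\frac1{64}$. By telescoping,
$$g-\sum_{k\ge1}2^{-k}Q^kg=(I-Q)(I-\tfrac12Q)^{-1}g=\sum_{k=1}^LQ^ky-Ly.$$
Adding (8) and (9) gives (7). □

We split the indices into
$$K=\Big\{i:\ \mathbb P_i(\tau\le L+1)\le\frac1{2L}\Big\},\qquad J=\{1,\dots,n\}\setminus K.$$
For $i\in J$ we have $d_i>2^{-L-1}/(2L)=16L\eta$. By (6) and (7), every outcome of the algorithm satisfies
$$F_i(w)>L\eta-2\delta>0\qquad(i\in J). \tag{10}$$

Only the indices in $K$ remain. The next lemma shows that they are far apart along the walk. Let $\mathcal G$ be the event that $X_1,\dots,X_L$ are distinct and belong to $J$. Write $\mathbb P_i',\mathbb E_i'$ for conditioning on $\mathcal G$, and put $\kappa=(1-1/L)^{-2}$.

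**Lemma 4** *For $i\in K$, we have $\mathbb P_i(\mathcal G)\ge1-1/L$. For $j\in J$,*
$$\sum_{i\in K}p_i\sum_{k=1}^L\mathbb P_i'(X_k=j)\le\kappa p_j. \tag{11}$$

*Proof* Let $i\in K$. The event $\tau\le L+1$ has probability at most $1/(2L)$. Outside it, the states $X_1,\dots,X_L$ are distinct and $\varepsilon_2=\dots=\varepsilon_{L+1}=1$. If $\mathcal G$ still fails, there is a first $k\in\{1,\dots,L\}$ with $X_k\in K$, and $\varepsilon_{k+1}=1$. For every $l\in K$,
$$\mathbb P_l(\varepsilon_1=1)\le\mathbb P_l(\tau=1)\le1/(2L).$$
By the strong Markov property, this second kind of failure also has probability at most $1/(2L)$. This proves the first claim.

The definition of $p$ gives $p^T\ge\beta p^TQ$, and hence
$$p_J^T\ge\beta p_K^TQ_{KJ}+\beta p_J^TQ_{JJ}.$$
Iterating this inequality, we get
$$p_J^T\ge\sum_{k=1}^L\beta^kp_K^TQ_{KJ}Q_{JJ}^{k-1}.$$
For $k\le L$ we have $\beta^k\ge1-1/L$ and
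$$(Q_{KJ}Q_{JJ}^{k-1})_{ij}\ge\mathbb P_i(X_k=j,\ \mathcal G)\ge(1-1/L)\,\mathbb P_i'(X_k=j).$$
Inequality (11) follows. □

**Proposition 3** *Let $m\ge m_0$ and $\rho(|A^{-1}|)\le\frac12+2^{-m}$. Algorithm 1 covers each sign vector with probability at least $\exp(-\lambda_mn)$, where $\lambda_m$ depends only on $m$ and*
$$\lambda_m=\big(1+O(\ln m/\sqrt m)\big)\,m^{-2}.$$

*Proof* Let $\theta=(4L)^{1/a}-1$. For $i\in K$, define
$$\zeta_i=\mathbb E_i'\min_{1\le k\le L}\xi_{X_k}.$$
This is a nondecreasing function of $\xi_J$ and does not involve $\xi_K$. Consider the events
$$\mathcal E_1=\{\xi_j\le L^5\ \ \forall j\in J\},\qquad\mathcal E_2=\{1+\xi_i\ge(1+\theta)(1+\zeta_i)\ \ \forall i\in K\}.$$

First, we show that $w$ covers $s$ on $\mathcal E_1\cap\mathcal E_2$. Let $i\in K$. Since $\mathbb P_i(\mathcal G)\ge\frac12$, Jensen's inequality gives
$$\mathbb E_i\sum_{k=1}^Ly_{X_k}\ge\frac\eta2\,\mathbb E_i'\Big(1+\min_{1\le k\le L}\xi_{X_k}\Big)^{-a}\ge\frac\eta2(1+\zeta_i)^{-a}.$$
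On $\mathcal E_2$ we have $Ly_i\le\frac\eta4(1+\zeta_i)^{-a}$, and on $\mathcal E_1$ we have $\zeta_i\le L^5$. Hence, by (7) and (6),
$$F_i(w)\ge\frac\eta4(1+L^5)^{-a}-2\delta>0.$$
Together with (10) and Lemma 2, this shows that $w$ covers $s$.

It remains to estimate the probabilities. Since $p_j\ge L^{-4}$,
$$\mathbb P_\xi(\mathcal E_1)\ge(1-\exp(-L))^n\ge\exp\big(-2n\exp(-L)\big). \tag{12}$$
Summing (11) over $j$ and using $e^Tp=n/L^2$, we obtain
$$\sum_{i\in K}p_i\le\kappa n/L^3. \tag{13}$$
For a fixed walk in $\mathcal G$, the variables $\xi_{X_1},\dots,\xi_{X_L}$ are independent. Their minimum therefore has mean
$$\Big(\sum_{k=1}^Lp_{X_k}\Big)^{-1}\le\frac1{L^2}\sum_{k=1}^L\frac1{p_{X_k}},$$
by the inequality between harmonic and arithmetic means. Using (11) again,
$$\sum_{i\in K}p_i\,\mathbb E_\xi\zeta_i\le\frac1{L^2}\sum_{j\in J}\frac1{p_j}\sum_{i\in K}p_i\sum_{k=1}^L\mathbb P_i'(X_k=j)\le\frac{\kappa n}{L^2}. \tag{14}$$

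By independence,
$$\mathbb P_\xi(\mathcal E_2\mid\xi_J)=\exp\Big(-\sum_{i\in K}p_i\big(\theta+(1+\theta)\zeta_i\big)\Big).$$
Conditioning on $\mathcal E_1$ keeps the entries of $\xi_J$ independent and makes each of them stochastically smaller. Thus $\mathbb E_\xi(\zeta_i\mid\mathcal E_1)\le\mathbb E_\xi\zeta_i$. Jensen's inequality, (13) and (14) now give
$$\mathbb P_\xi(\mathcal E_2\mid\mathcal E_1)\ge\exp\big(-\kappa(1+2\theta)n/L^2\big).$$
In view of (12), we may take $\lambda_m=\kappa(1+2\theta)L^{-2}+2\exp(-L)$. Each of $\theta$, $\kappa-1$ and $1-L/m$ is $O(\ln m/\sqrt m)$, which completes the proof. □

## 5 Matching bounds above one half

We now show that direct sums of cyclic shifts match Proposition 3, including the leading constant in the exponent, when $m$ and $n/m$ are large.

**Theorem 2** *There is an absolute constant $\Gamma$ such that, for all integers $m\ge3$ and $n\ge1$,*
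$$\frac1m\Big\lfloor\frac nm\Big\rfloor\le-\ln\pi_n\big(\tfrac12+2^{-m}\big)\le\Big(1+\Gamma\frac{\ln m}{\sqrt m}\Big)\frac n{m^2}.$$
*The same bounds hold for $\ln N_n(\frac12+2^{-m})$ after adding $\ln(2n)$ to the right-hand side.*

*Proof* Put $r=\frac12+2^{-m}$ and $q=\lfloor n/m\rfloor$. Let $A$ be block diagonal, with $q$ blocks $r^{-1}Z$ of order $m$ and a block $2I$ of order $n-qm$. Then $\rho(|A^{-1}|)\le r$.

Consider the $m^q$ sign vectors with exactly one negative entry in each cyclic block and none elsewhere. Covering is decided block by block. By (5) and Proposition 2, any $w$ covers at most $(m-1)^q$ of these vectors. Averaging over them and applying Lemma 1 gives
$$\pi(A)\le(1-1/m)^q\le\exp(-q/m).$$
This is the lower bound.

For $m\ge m_0$, the upper bound follows from Proposition 3 and Lemma 1. For the finitely many smaller $m$, it follows from $\pi(A)\ge2^{-n}$ after enlarging $\Gamma$. The statement about $N_n$ follows from (2). □

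By Theorem 1 and (5), one fixed objective tolerates an excess over $\frac12$ of order $2^{-n}$. One random objective tolerates a much larger excess, and its transition from success to failure has an explicit limit.

**Corollary 1** *Let $m=m(n)\ge3$ be integers, and let $n\to\infty$.*

*(i) If $m/\sqrt n\to t\in(0,\infty)$, then $\pi_n(\frac12+2^{-m})\to\exp(-1/t^2)$.*

*(ii) $N_n(\frac12+2^{-m})$ is bounded by a polynomial in $n$ if and only if $m=\Omega(\sqrt{n/\ln n})$.*

*Proof* In (i), both bounds of Theorem 2 tend to $1/t^2$. For (ii), the theorem places $\ln N_n$ between $n/m^2-\frac13$ and $O(n/m^2)+\ln(2n)$. Hence $\ln N_n=O(\ln n)$ exactly when $n/m^2=O(\ln n)$. □

**Corollary 2** *For each fixed $\epsilon\in(0,\frac12)$, the number $N_n(\frac12+\epsilon)$ grows exponentially in $n$. As $\epsilon\to0$, uniformly in $n\ge2$,*
$$\ln N_n\big(\tfrac12+\epsilon\big)=(1+o(1))\,\frac{n}{\big(\log_2(1/\epsilon)\big)^2}+O(\ln n).$$

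*Proof* The function $N_n$ is nondecreasing. Apply the lower bound of Theorem 2 with $m=\max\{3,\lceil\log_2(1/\epsilon)\rceil\}$. For $\epsilon\le\frac18$, apply the upper bound with $m=\lfloor\log_2(1/\epsilon)\rfloor$. □

These bounds do not determine the exact exponential rate for a fixed $\epsilon>0$.
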